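# Inhibitory hubs and the noise threshold of scale-free neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cortical circuit model of stochastic neurons on a sparse directed scale-free network (the static model), with random updates in discrete time and a common firing threshold $\Omega\ge2$. Excitatory and inhibitory neurons have degree exponents $\gamma_e,\gamma_i>2$. We prove that the response of a large network to weak noise changes at
$$\gamma_e=\gamma_*=\min\{3,\ \gamma_i+(3-\gamma_i)/\Omega\}.$$
For $\gamma_e<\gamma_*$, any fixed noise level repeatedly activates a fraction of neurons that does not vanish with the noise. Without noise, a bounded set of neurons can ignite the network. For $\gamma_e>\gamma_*$, a state of low activity survives for a time exponential in the size $N$, under weak noise and under arbitrary attacks on a small fraction of neurons. The boundary does not depend on the strength or speed of inhibition. Thus inhibitory hubs can restore a noise threshold even when both degree distributions have divergent second moments. For equal exponents $2<\gamma<3$, we prove that the critical noise exponent is $1/(\gamma-1)$. The case $\gamma_e=\gamma_*$ is not treated.

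## I. Introduction

Thresholds of spreading processes often disappear in networks whose degree distribution has a divergent second moment [1]. Holstein, Goltsev, and Mendes [2] asked whether this also governs the impact of noise on neuronal networks. They considered excitatory and inhibitory neurons with a common degree exponent $\gamma$. From rate equations and simulations they concluded that the critical noise level vanishes as a power of $N$ for $2<\gamma\le3$ and stays finite for $\gamma>3$.

Without inhibition, and with irreversible activation, there is a well-developed theory. For bootstrap percolation on power-law graphs [3], Amini and Fountoulakis [4] showed that a sublinear random seed activates a finite fraction of vertices when $2<\gamma<3$, and found its critical size. Fountoulakis, Kang, Koch, and Makai [5] showed that a tail of exponent 3 is the dividing line. These results rely on monotonicity.

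Inhibition destroys monotonicity. In the models analyzed so far it has little effect on the onset of activity. Einarsson *et al.* [6] studied bootstrap percolation with inhibition on Erdős–Rényi graphs, where the threshold is set by the excitatory subgraph. In networks where one input can fire a node, the growth rate at low activity is also set by excitation [7]. On the other hand, inhibition can silence highly connected neurons [8], and the hub neurons found in the developing hippocampus are GABAergic [9]. It is therefore natural to ask what replaces the second-moment criterion when both populations have hubs.

In the present paper we answer this question for the model of Ref. [2], for all pairs of exponents off one critical line. Strong inhibition cannot restore a threshold when $\gamma_e=\gamma_i<3$. Arbitrarily weak inhibition does restore it when the inhibitory degree tail is sufficiently heavier than the excitatory one.

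The theorems concern the stochastic dynamics on a fixed network. This is essential, because the usual derivation of rate equations for sparse directed networks [10] covers only short times and initial states independent of the wiring. Exponential lifetimes on such networks were proved in Refs. [11,12] for a monotone process with a dual. Neither property is available here.

## II. Cortical circuit model

### A. Static model with two degree exponents

Population $a\in\{e,i\}$ contains $N_a=g_aN$ neurons, where $g_e,g_i>0$ and $g_e+g_i=1$. Put $\lambda_a=1/(\gamma_a-1)$. The $j$th neuron $v$ of population $a$ has weight
$$d_v=N_a\,j^{-\lambda_a}\Big/\sum_{k\le N_a}k^{-\lambda_a}\ \ge\ 1-\lambda_a .$$
The weights have mean one. Their empirical distribution converges, together with its mean, to the law of a variable $W_a$ with density proportional to $w^{-\gamma_a}$ on $[1-\lambda_a,\infty)$.

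For distinct neurons $u\in a$ and $v\in b$, the connection $u\to v$ is present independently with probability
$$1-\exp(-C_{ab}\,d_ud_v/N_a).\tag{1}$$
The four constants $C_{ab}$ are positive and fixed. This is the directed static model [2,13], without the restriction $\lambda_e=\lambda_i$ adopted in Ref. [2].

### B. Rules of stochastic dynamics

Neuron $v$ is active, $X_v(t)=1$, or inactive, $X_v(t)=0$. At each step, a neuron of population $a$ is updated with a fixed probability $r_a\in(0,1)$ and otherwise keeps its state. An updated neuron with $n$ active excitatory and $m$ active inhibitory inputs becomes active with probability
$$F+(1-F)\,\theta_a(n,m),$$
and inactive otherwise. All these choices are independent. Here $F\in[0,1)$ is the noise level.

About the responses $\theta_a\in[0,1]$ we assume only that, for some integer $\Omega\ge2$ and some $0<L<\infty$,
$$\theta_a(\Omega,0)>0,\qquad \theta_a(n,m)=0\ \text{ if }n<\Omega\text{ or }m>Ln.\tag{2}$$
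The model of Refs. [2,14] has $\theta_a=\mathbf 1\{n-|J_i|m\ge\Omega\}$ and $r_a=\tau(f_a+\mu_a)$. It satisfies Eq. (2) for every inhibitory efficacy $J_i\ne0$.

### C. Rate equations for neuronal activity

For $p\in[0,1]^N$ define the weighted activities
$$\rho_a(p)=N_a^{-1}\sum_{v\in a}d_vp_v .$$
We write $\rho=(x,y)$ and $|\rho|=|x|+|y|$. If a fraction $f$ of population $a$ is active, then $(1-\lambda_a)f\le\rho_a\le Cf^{1-\lambda_a}$. Thus the weighted activity is small exactly when the active fraction is small.

The rate equations are $\rho(t+1)=R(\rho(t))$, where $R$ is the continuous map of $[0,1]^2$ given by
$$R_a(\rho)=(1-r_a)\rho_a+r_a[F+(1-F)\Psi_a(\rho)],\qquad \Psi_a=\mathbb E[W_a\theta_a(n,m)].\tag{3}$$
Given $W_a$, the inputs $n$ and $m$ are independent Poisson variables with means $C_{ea}W_ax$ and $C_{ia}W_ay$.

We use the notation
$$\beta_a=\gamma_a-2,\quad \beta=\min(\beta_e,\beta_i),\quad D=\beta_e-\beta,\quad \chi=\beta+\Omega D.$$
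Then $\gamma_e<\gamma_*$ is equivalent to $\chi<1$, and $\gamma_e>\gamma_*$ to $\chi>1$. We also put
$$z=\tfrac12\big(\beta+\sqrt{\beta^2+4\Omega D}\big),$$
so that $z<1$ exactly when $\chi<1$.

The abbreviation "whp" means with probability tending to one as $N\to\infty$. The letters $c,C$ denote positive constants independent of $N$, and $\asymp$ denotes equality up to such factors.

## III. Noise-induced spontaneous activity

### A. Criterion for an activation threshold

**Theorem 1.** *Consider the model of Sec. II.*

*(a) Let $\gamma_e<\gamma_*$. There is $\varepsilon_*>0$ such that, for every fixed $F>0$, there are $T,c>0$ for which the network whp has the following property. From every initial state, with probability at least $1-e^{-cN}$, every interval of $T$ steps before time $e^{cN}$ contains a time at which at least $\varepsilon_*N$ excitatory neurons are active.*

*(b) Let $\gamma_e>\gamma_*$. For every $\varepsilon>0$ there are $\delta,c>0$ for which the network whp has the following property. For every $F\in[0,\delta]$ and every initial state with at most $\delta N$ active neurons, with probability at least $1-e^{-cN}$, at most $\varepsilon N$ neurons are active at all times $t\le e^{cN}$.*

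The initial state may depend on the wiring. Since $\varepsilon_*$ does not depend on $F$, part (a) says that there is no noise threshold. Part (b) includes the range $\gamma_i<\gamma_*<\gamma_e\le3$, where both second moments diverge. For example, $\Omega=10$ and $\gamma_i=2.5$ give $\gamma_*=2.55$.

The mechanism is as follows. Let $\gamma_i<\gamma_e\le3$ and $x\ll y\ll1$. Neurons of weight much larger than $1/y$ are silenced, whatever the inhibitory efficacy. The response is carried by neurons of weight about $1/y$, each firing with probability of order $(x/y)^\Omega$. Hence
$$\Psi_a\asymp (x/y)^\Omega\,y^{\gamma_a-2}.$$
Inhibition settles where $\Psi_i\asymp y$, and there the excitatory gain is $\Psi_e/x\asymp y^{\gamma_e-\gamma_*}$. Appendix B makes this rigorous, including transients. Appendix A provides the passage to the stochastic network.

### B. Critical level of noise

**Theorem 2.** *Let $\gamma_e=\gamma_i=\gamma\in(2,3)$, $\lambda=1/(\gamma-1)$, and $F=N^{-\sigma}$. Start with all neurons inactive.*

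*(a) If $0<\sigma<\lambda$, then whp at least $cN$ excitatory neurons are active at a time $\log\log N/|\log(\gamma-2)|+O(1)$.*

*(b) If $\sigma>\lambda$ and $T_N=o(N^{\Omega(\sigma-\lambda)})$, then whp no neuron has $\Omega$ active excitatory inputs before time $T_N$.*

So the exponent found in Ref. [4] for monotone bootstrap percolation is unchanged by inhibition of any strength. It equals $0.83$ at $\gamma=2.2$ and $0.56$ at $\gamma=2.8$. The finite-size fits in Ref. [2] are $0.82$ and $0.7$. The proof is in Appendix C.

## IV. Damage and targeted attacks

In an *attack of size $\delta$*, an adversary who knows the network and the past overwrites the states of at most $\delta N$ neurons after every step. This includes random removal of neurons, removal of hubs, and repeated stimulation.

**Theorem 3.** *(a) If $\gamma_e>\gamma_*$, the constants in Theorem 1(b) can be chosen so that its conclusion holds under every attack of size $\delta$. If $\gamma_e<\gamma_*$, Theorem 1(a) holds under every attack of some size $\delta(F)>0$.*

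*(b) Let $\gamma_e<\gamma_*$ and $F=0$. There is a set of at most $\Omega+\lfloor L\Omega\rfloor+1$ neurons, chosen by their weights alone, with the following property. If exactly these neurons are active initially, then whp at least $cN$ excitatory neurons are active at a time $\log\log N/|\log z|+O(1)$.*

The number of neurons needed to ignite the network therefore jumps from $O(1)$ to order $N$ at $\gamma_e=\gamma_*$. Part (a) is proved in Appendix B and part (b) in Appendix C.

## V. Conclusion

In this cortical model, divergence of the second moment does not decide whether weak noise produces macroscopic activity. The deciding quantity is $\gamma_e-\gamma_*$. It involves the two degree tails and the firing threshold, but no synaptic efficacy, update rate, or population size. The results are asymptotic, and we have not estimated the constants. The critical line and unequal firing thresholds remain open.

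## Appendix A: Rate equations on a fixed network

Here $F$ is fixed, and $F=0$ is allowed. We need two facts: small initial sets obey the rate equations approximately (Lemma 3(a)), and the network leaves any convex region in which the rate equations cannot stay (Proposition 5).

Several ideas are adapted from elsewhere. Lemma 1(b) uses the revealment argument of Schramm and Steif [15]. Lemma 2 is a first-moment bound in the spirit of Ref. [16]. Closed trajectories were used to count metastable states in Ref. [17]. Lemma 4 uses an energy increment as in Ref. [18].

### 1. Local structure

Equation (1) results from a multigraph with independent Poisson numbers of edges, of means $C_{ab}d_ud_v/N_a$, by deleting loops and merging parallel edges. In this appendix, edges are those of the multigraph. Call $v$ *$T$-treelike* if the directed walks of length at most $T$ ending at $v$ have distinct starting points.

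- **(P1)** For each $\eta>0$ there is $\delta>0$ such that whp every set of at most $\delta N$ neurons has total weight at most $\eta N$ and meets at most $\eta N$ edges.
- **(P2)** For each $T$, whp all but $o(N)$ neurons are $T$-treelike.

Indeed, for large $A$, the neurons with $d_v>A$ carry an arbitrarily small share of the weight and, whp, of the edges. The remaining graph is contained in an Erdős–Rényi multigraph of bounded mean degree, where both properties are standard. This gives (P1). Iterating (P1), few neurons lie within $T$ steps downstream of any small set, which gives (P2).

For $p\in[0,1]^N$, put $\psi_v(p)=F+(1-F)\mathbb E\theta_a(n,m)$, where each edge $u\to v$ is independently active with probability $p_u$. Define
$$(Sp)_v=(1-r_a)p_v+r_a\psi_v(p)\quad(v\in a),\qquad \|p\|^2=N^{-1}\sum_vp_v^2 .$$
We have $|\psi_v(p)-\psi_v(q)|\le\sum_{u\to v}|p_u-q_u|$. Hence (P1) implies:

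- **(P3)** For each $\eta>0$ there is $\delta>0$ such that whp $\|p-q\|\le\delta$ implies $\|Sp-Sq\|\le\eta$ and $|\rho(p)-\rho(q)|\le\eta$.

**Lemma 1.** *Fix $T$ and $\eta>0$. There are $c,\delta>0$ such that whp the following hold uniformly in $p\in[0,1]^N$. Let $\xi$ have independent Bernoulli$(p_v)$ coordinates.*

*(a) If $X(0)=\xi$, then with probability at least $1-e^{-cN}$ we have $|\rho(X(t))-\rho(S^tp)|\le\eta$ for $t\le T$, however $\delta N$ neurons are overwritten after each step.*

*(b) With probability $1-o(1)$, we have $|\rho(S^t\xi)-\rho(S^tp)|\le\eta$ for $0\le t\le T$, and $\|S^t\xi-S^tp\|^2\le C/\sqrt t$ for $1\le t\le T$. Here $C$ does not depend on $T$.*

*Proof.* The inputs of a $T$-treelike neuron evolve independently. Without overwriting, therefore,
$$\mathbb EX_v(t)=(S^tp)_v,\qquad \mathbb E[X_v(t)\mid\xi]=(S^t\xi)_v .$$
Keep only those treelike neurons whose depth-$T$ input tree has all degrees and weights at most $A$. For large $A$, the others have arbitrarily small relative number and weight.

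Sums over the retained neurons have bounded differences in the independent initial states and update variables. McDiarmid's inequality gives the assertions about $\rho$, and also concentration of $\|S^t\xi-S^tp\|^2$. If the same update variables are used, overwriting affects only neurons within $T$ steps downstream. By (P1), this proves (a).

It remains to show that $\operatorname{Var}(S^t\xi)_v\le C/\sqrt t$ for treelike $v$. Condition on the schedule, which records who is updated when. The function $f(\xi)=\mathbb E[X_v(t)\mid\xi,\text{schedule}]$ depends only on the set $Q$ of coordinates reached by tracing updates backward from $(v,t)$.

Let $u$ be at depth $k$. Let $G_0,\dots,G_k$ be independent geometric waiting times with the update probabilities of the neurons on the path from $v$ to $u$. Then
$$\mathbb P(u\in Q)\le C\,\mathbb P(G_0+\dots+G_k=t+1)\le C/\sqrt t .$$
For $k+1\le t\min(r_e,r_i)/2$, the last bound follows from Chebyshev's inequality. For larger $k$ it follows from the local limit theorem, since at least half of the $G_j$ have the same law.

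Write $f=\sum_If_I$ for the orthogonal (Hoeffding) decomposition in $\xi$. Since $f_I=0$ unless $I\subset Q$, Cauchy–Schwarz gives
$$\|\mathbb E_{\rm sch}f_I\|_{L^2}^2\le \mathbb P(I\subset Q)\,\mathbb E_{\rm sch}\|f_I\|_{L^2}^2 .$$
Summing over $I\neq\emptyset$ proves the variance bound. ∎

### 2. A counting inequality

Fix $T$. For $\xi\in\{0,1\}^N$, label each neuron $u$ by its population and the sequence $((S^t\xi)_u)_{0\le t\le T}$. Let $Z_v$ be the multiset of labels at the sources of the edges into $v$. Let $Z_v'$ be the same multiset after these edges are resampled, with all labels held fixed. Write $\mathbb E'$ for expectation over the resampling. For deterministic functions $\varphi_v$, put
$$\Sigma_\varphi(\xi)=\frac1N\sum_v\big[\varphi_v(Z_v)-\log\mathbb E'e^{\varphi_v(Z_v')}\big].$$

**Lemma 2.** *Let the $\varphi_v$ be bounded uniformly in $v$ and $N$. Let $k_v=k_v(Z_v)$ be deterministic functions with values in $[\kappa,1-\kappa]$, for a fixed $\kappa>0$. For each $\eta>0$, whp*
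$$\sum_{\xi\in\{0,1\}^N}e^{N\Sigma_\varphi(\xi)}\prod_vk_v^{\xi_v}(1-k_v)^{1-\xi_v}\le e^{\eta N}.\tag{A1}$$

*Proof.* First modify $S$ so that neurons of in-degree above $A$ ignore their inputs. Labels then lie in a finite set $\mathcal L$ independent of $N$. The label of $v$ is a function $\Gamma_v(\xi_v,Z_v)\in\mathcal L$, and it determines $\xi_v$. Thus we may sum over all labelings $\ell\in\mathcal L^N$ with the correct populations, inserting the indicators $\mathbf 1\{\ell_v=\Gamma_v(\xi_v,Z_v)\}$.

For fixed $\ell$, the $Z_v$ are independent. Their entries are Poisson with means $C_{ab}d_vm_l$, where $m_l=\sum_{u:\ell_u=l}d_u/N_a$, and $a,b$ are the populations of $l,v$.

Round each $m_l$ up to a multiple of $1/N$. The original probabilities of $Z_v$ are at most $e^{Cd_v/N}$ times the rounded ones. The normalizer $\mathbb E'e^{\varphi_v}$ changes by at most a similar factor. The product of these factors over $v$ is bounded.

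Now fix the rounded vector and extend the sum to all labelings. The expected sum factorizes over $v$. Each factor equals one, because summing over $\ell_v$ leaves $e^{\varphi_v(Z_v)}$ divided by its expectation. There are at most $(N+2)^{|\mathcal L|}$ rounded vectors, so Markov's inequality proves Eq. (A1) for the modified map.

The modification changes labels only within $T$ steps downstream of neurons of in-degree above $A$. By (P1), for large $A$ this set has weight at most $\eta'N$ and at most $\eta'N$ outgoing edges. Hence at most $\eta'N$ of the $Z_v$ change. The law of each $Z_v'$ changes by at most $C\eta'd_v$ in total variation. The logarithm of every term in Eq. (A1) therefore changes by at most $C\eta'N$, with $C$ independent of $A$. Take $\eta'$ small. ∎

Define the defect of the rate equations by
$$\Delta(p)=\rho(Sp)-R(\rho(p)).$$
Fix a population $a$, a sign, and $t\le T$. Choose
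$$\varphi_v=\pm\vartheta\,(r_a/g_a)\min(d_v,A)\,\psi_v(S^t\xi)\,\mathbf 1\{v\in a\},$$
which is a function of $Z_v$. After resampling, the numbers of active inputs are Poisson with the means used in Eq. (3), with $d_v$ in place of $W_a$. Hoeffding's lemma gives $\log\mathbb E'e^{\varphi_v}\le\mathbb E'\varphi_v+C\vartheta^2A^2$.

Given $\eta>0$, take $A$ large and then $\vartheta$ small. For large $N$ and all $\xi$ we obtain
$$\Sigma_\varphi(\xi)\ge\vartheta\,[\pm\Delta_a(S^t\xi)-\eta/4].\tag{A2}$$
The constant $\vartheta$ depends on $\eta$ but not on $T$.

**Lemma 3.** *For each $\eta>0$ there are $\delta,\zeta>0$ and $H_0$ such that, for each fixed $T\ge H_0$, the following hold whp.*

*(a) Every $\xi$ with at most $\delta N$ ones has $|\Delta(S^t\xi)|\le\eta$ for $t<T$.*

*(b) Every $p\in[0,1]^N$ with $\|S^Tp-p\|\le\zeta$ has $|\Delta(S^tp)|\le\eta$ for $t<T$.*

*Proof.* (a) Take $k_v=\delta$ and keep one term in Eq. (A1). This gives $\Sigma_\varphi(\xi)\le-\delta\log\delta-\log(1-\delta)+o(1)$. Apply Eq. (A2) with $\delta$ small.

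(b) For $v\in b$, take
$$k_v=\kappa+(1-2\kappa)\big[(S^T\xi)_v-(1-r_b)^T\xi_v\big].$$
The bracket equals $\sum_{t<T}r_b(1-r_b)^{T-1-t}\psi_v(S^t\xi)$, so $k_v$ is a function of $Z_v$. Draw $\xi$ as in Lemma 1. Jensen's inequality in Eq. (A1) gives
$$\mathbb E\Sigma_\varphi(\xi)\le\frac1N\sum_v\mathbb E\log\frac{p_v^{\xi_v}(1-p_v)^{1-\xi_v}}{k_v^{\xi_v}(1-k_v)^{1-\xi_v}}+o(1).$$

For treelike $v$, the variable $k_v$ is independent of $\xi_v$. Its summand is then an expected Bernoulli relative entropy, at most $\mathbb E(p_v-k_v)^2/[\kappa(1-\kappa)]$. The other $o(N)$ summands are at most $\log(1/\kappa)$. By Lemma 1(b),
$$\mathbb E\Sigma_\varphi(\xi)\le\frac C\kappa\big(\kappa^2+\zeta^2+T^{-1/2}\big)+o(1).$$
Choose $\kappa$, then $\zeta$ and $H_0$, to make this less than $\vartheta\eta/8$. Lemma 1(b) also gives $\mathbb E\Delta(S^t\xi)=\Delta(S^tp)+o(1)$. Now apply Eq. (A2). ∎

### 3. Averaging and exit

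**Lemma 4.** *Fix $H$ and $\eta>0$. For every sufficiently large power of two $T$, whp each $\xi\in\{0,1\}^N$ admits a set of times $B\subset[T,2T)$ with $|B|\ge H$ such that*
$$\bar p(j)=|B|^{-1}\sum_{t\in B}S^{t+j}\xi$$
*satisfies $\|\bar p(j)-S^j\bar p(0)\|\le\eta$ for $j\le H$.*

*Proof.* By (P3), it suffices to make $\|\bar p(j+1)-S\bar p(j)\|$ arbitrarily small for $j<H$.

Consider $f(t)=((S^{t+j}\xi)_u)_{u,\,j<H}$ in the Hilbert norm $\|f\|_*^2=(HN)^{-1}\sum_{u,j}d_uf_{u,j}^2\le1$. Start with $B=[T,2T)$. Suppose $B$ splits into equal halves whose averages of $f$ are more than $\epsilon$ from the average over $B$. Then pass to the half whose average has the larger norm. The squared norm increases by at least $\epsilon^2$, so the procedure stops within $\epsilon^{-2}$ steps. For large $T$, the final set has even size at least $H$.

Let $Y=\langle f,e\rangle_*$ for a unit vector $e$. Splitting the final $B$ at a median of $Y$ shows that the average of $|Y-\operatorname{med}Y|$ is at most $\epsilon$. Consequently
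$$\|\operatorname{Cov}_B(f,h)\|_*\le2\epsilon\quad\text{for all }h:B\to[-1,1].\tag{A3}$$

Let $e_{v,j}$ be the $B$-average of $\psi_v(S^{t+j}\xi)$ minus $\psi_v(\bar p(j))$. For fixed $B$ this is a function of $Z_v$. After resampling, the sources of the edges are independent given their populations, with probabilities $d_u/N_a$. The function $\psi_v$ is affine in the argument of each edge, with slope in $[-1,1]$.

Replace these arguments by their $B$-averages one at a time. Each replacement changes the average by a covariance with a slope that depends only on the other sources. Equation (A3) therefore yields
$$\mathbb E'|e_{v,j}|\le Cd_v\epsilon\sqrt H .$$

Call $v$ bad if $|e_{v,j}|>\eta'$ for some $j<H$. Apply Lemma 2 with $k_v=1/2$ and $\varphi_v=\eta'^{-2}\mathbf 1\{v\text{ bad}\}$, simultaneously for the finitely many possible $B$. It gives
$$\eta'^{-2}\,\#\{\text{bad}\}/N\le\log2+o(1)+Ce^{1/\eta'^2}\epsilon H^{3/2}/\eta'\le1$$
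for small $\epsilon$. Hence $\|\bar p(j+1)-S\bar p(j)\|^2\le2\eta'^2$. ∎

**Proposition 5.** *Let $\mathcal C\subset[0,1]^2$ be closed and convex, and suppose it contains no entire forward orbit of $R$. There are $\eta>0$ and $T$ such that whp, for every $p\in[0,1]^N$, some $t\le T$ has $\operatorname{dist}(\rho(S^tp),\mathcal C)>\eta$.*

*Proof.* By compactness, there are $\eta$ and $H$ such that no sequence $\rho(0),\dots,\rho(H)$ within $2\eta$ of $\mathcal C$ has all errors $|\rho(t+1)-R(\rho(t))|$ at most $\eta$. Take $\zeta$ and $H_0$ from Lemma 3, and increase $H$ to at least $H_0$.

By Lemma 3(b), whp every $S$-orbit segment $p(t)$ of a given fixed length, with activities within $2\eta$ of $\mathcal C$, satisfies
$$\|p(t)-p(t')\|>\zeta\quad\text{whenever }|t-t'|\ge H.\tag{A4}$$

Say that a segment has *rank $k$* if its activities are within $\eta(2-2^{-k})$ of $\mathcal C$ and $\|p(t)\|^2\le1-k\zeta^2/8$ throughout. We claim that for each $k$ and $H'\ge4H$ there is $T'$ such that, whp, any segment of rank $k$ and length $3T'$ yields one of rank $k+1$ and length $H'$.

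By Lemma 1(b), some binary $\xi$ has $\|S^t\xi-p(t)\|^2\le C/\sqrt{T'}$ on $[T',3T']$. Apply Lemma 4 to $\xi$, with $H'$ in place of $H$. For large $T'$, the averages
$$\hat p(j)=|B|^{-1}\sum_{t\in B}p(t+j),\qquad j\le H',$$
are as close as we wish to an exact $S$-orbit. By convexity, their activities remain within $\eta(2-2^{-k})$ of $\mathcal C$. At least half of the pairs in $B^2$ are at distance at least $H$, so Eq. (A4) gives
$$\|\hat p(j)\|^2=\frac1{|B|}\sum_{t\in B}\|p(t+j)\|^2-\frac1{2|B|^2}\sum_{t,t'\in B}\|p(t+j)-p(t'+j)\|^2\le1-\frac{k\zeta^2}8-\frac{\zeta^2}4 .$$
Together with (P3), this proves the claim.

No segment has rank above $8/\zeta^2$. Applying the claim finitely many times excludes all sufficiently long segments of rank zero. ∎

## Appendix B: Presence and absence of an activation threshold

Write $M=\max(x,y)$ and $(x',y')=R(x,y)$. Put
$$h_e=\frac{1-\beta_e}{\Omega-1},\qquad h_i=\frac{1-\beta_i}{\Omega}.$$

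### 1. Response at low activity

Let $n$ and $m$ be independent, each Poisson or a sum of independent Bernoulli variables, with means $\bar n$ and $\bar m$. By Eq. (2), $\theta_a\le\binom n\Omega\min(1,2^{Ln-m})$. Hence
$$\mathbb E\theta_a\le\min\big\{1,\ \bar n^\Omega,\ (2^L\bar n)^\Omega\exp(2^L\bar n-\bar m/2)\big\}.\tag{B1}$$
Suppose $\bar n\le Cdx$ and $\bar m\ge cdy$. Use the first two bounds when $y/x$ is below a large constant, and the third otherwise. This gives
$$\mathbb E\theta_a\le C(x/M)^\Omega\min(1,dM)^\Omega.\tag{B2}$$
Integrating over the weights, we find
$$c\,x^\Omega M^{\beta_a-\Omega}\le\Psi_a\le C\,x^\Omega M^{b-\Omega}\qquad(0<b\le\beta_a,\ b<\Omega).\tag{B3}$$
The lower bound comes from $W_a\in[1/M,2/M]$ and $(n,m)=(\Omega,0)$.

### 2. Stability for $\gamma_e>\gamma_*$

**Lemma 6.** *If $\chi>1$ and $F=0$, the origin is asymptotically stable for $R$.*

*Proof.* If $\beta_e>1$, Eq. (B3) gives $\Psi_e\le Cx^b$ with $b>1$, and $\Psi_i\le Cx^{b'}$ with $b'>0$. The assertion follows.

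Otherwise $\beta_i<\beta_e\le1$, and $\chi>1$ means $0\le h_e<h_i<D$. Choose $s\in(h_e,h_i)$ and put $\omega=\beta_i+\Omega s<1$. Let $\mathcal W=\{x\le y^{1+s}\}$. All estimates below are for small $M$.

In $\mathcal W$ we have $\Psi_e\le Cx\,y^{(\Omega-1)(s-h_e)}$, so $x'\le(1-r_e/2)x$. The image stays in $\mathcal W$. This is immediate if $x\le[(1-r_i)y]^{1+s}$. Otherwise $\Psi_i\ge cy^\omega\ge y$, so $y'\ge y$. Since $y'\le(1-r_i)y+r_iCx^{\beta_i}$, orbits starting at small points of $\mathcal W$ remain small and converge to zero.

Outside $\mathcal W$ we have $x\ge M^{1+s}$, and therefore $y'\ge cM^\omega\ge M$. Moreover,
$$\Psi_e\le CM^D\Psi_i\le Cy'^{\,1+D}\le\tfrac12y'^{\,1+s}.$$
If the image is also outside $\mathcal W$, then $x'\le x+x'/2$, that is, $x'\le2x$.

Choose $k$ with $\omega^k(1+s)<1$. An orbit outside $\mathcal W$ at times $0,\dots,k$ would satisfy
$$cM_0^{\omega^k(1+s)}\le y_k^{1+s}<x_k\le2^kM_0 ,$$
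which is false for small $M_0>0$. Thus every small orbit enters $\mathcal W$ within $k$ steps. By continuity it is still small when it does. ∎

### 3. Instability for $\gamma_e<\gamma_*$

Excluding small fixed points is not enough, since inhibition might overshoot and confine the activity to small bursts. The next lemma excludes this too.

**Lemma 7.** *If $\chi<1$, there is $\varepsilon_0>0$ such that, for every $F>0$, no forward orbit of $R$ stays in $\{x\le\varepsilon_0\}$.*

*Proof.* Suppose one does. Its limit set $\Lambda$ is compact, and $R(\Lambda)=\Lambda$. On $\Lambda$ we have $F\le x\le\varepsilon_0$ and $F\le y\le C\varepsilon_0^\beta$. In particular $F\le1/2$, and no constant below depends on $F$. Let $x_*=\max_\Lambda x$ and $Y=\max_\Lambda M$.

At a point with $x=x_*$, Eq. (B3) gives $x_*\ge x'\ge cx_*^\Omega Y^{\beta_e-\Omega}$. Hence
$$x_*\le CY^{1+h_e}.$$
Here $h_e>0$. For small $\varepsilon_0$ it follows that $F\le x_*\le Y/2$ and $Y=\max_\Lambda y$.

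Take a point of $\Lambda$ with $y'=Y$. There $\Psi_i\ge Y/2$, so $x_*\ge x'\ge cM^D\Psi_i\ge cM^DY$. At this point, therefore,
$$M^D\le CY^{h_e}.\tag{B4}$$
For $D=0$ this is already a contradiction.

For $D>0$ we show that $Q=\max_\Lambda x/y^{1+D}$ is bounded by a constant. Let the maximum be attained at the image of $(x,y)\in\Lambda$. Since $F\le x$,
$$x'\le x+\Psi_e\le x+CM^Dy'.$$
If $x\le y^{1+D}$, then $M=y\le y'/(1-r_i)$, and $Q\le C$. Otherwise $y'\ge cM^\chi\ge2M$, and $Q\le Q/2+C$. In both cases $Q$ is bounded.

At the point used in Eq. (B4), we now have $Y/2\le\Psi_i\le CM^\chi$. Hence $Y^{D/\chi}\le CY^{h_e}$. But $\Omega D<\chi<1$ gives
$$\frac D\chi<D+\frac{1-\chi}{\Omega}<D+\frac{1-\chi}{\Omega-1}=h_e .$$
This is a contradiction for small $\varepsilon_0$. ∎

### 4. Proof of Theorems 1 and 3(a)

Let $\chi<1$ and $F>0$. Apply Proposition 5 to $\mathcal C=\{x\le\varepsilon_0\}$, and then Lemma 1(a). From every state, and under any sufficiently small attack, $\rho_e$ exceeds $\varepsilon_0$ within $T$ steps with probability at least $1-e^{-cN}$. A union bound over starting times proves the assertions for $\gamma_e<\gamma_*$, after decreasing $c$.

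Now let $\chi>1$. Noise of level $F\le\delta$ can be regarded as overwriting of the noiseless process. It affects at most $2\delta N$ neurons per step, except with exponentially small probability. So we may take $F=0$. It suffices to keep $|\rho|\le\varepsilon$, where $\varepsilon$ is so small that all $R$-orbits starting in $|\rho|\le\varepsilon$ converge to zero.

By Lemma 6 and compactness, there are $\varepsilon'>0$ and $H$ such that orbits from $|\rho|\le\varepsilon'$ stay in $|\rho|\le\varepsilon/4$ and lie in $|\rho|\le\varepsilon'/2$ after $H$ steps. Apply uniform continuity on successive blocks of $H$ steps. We obtain $\eta>0$ such that every sequence with $|\rho(0)|\le\eta$ and defects at most $\eta$ stays in $|\rho|\le\varepsilon/2$.

Lemma 3(a) now provides $0<\delta_1\le\min(\eta,\varepsilon)$ with the following property. For every fixed time horizon, whp all binary $\xi$ with $|\rho(\xi)|\le\delta_1$ satisfy $|\rho(S^t\xi)|\le\varepsilon/2$ up to that horizon.

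The convex set $\mathcal C=\{\delta_1/2\le x+y\le\varepsilon\}$ contains no forward orbit of $R$. Apply Proposition 5 to $p=S\xi$. For every such $\xi$ there is a time $1\le t(\xi)\le T+1$ at which $|\rho(S^{t(\xi)}\xi)|<\delta_1/2$.

Finally, use Lemma 1(a) with accuracy $\delta_1/2$. With probability at least $1-e^{-cN}$, the attacked process stays in $|\rho|\le\varepsilon$ until time $t(\xi)$, and then again satisfies $|\rho|\le\delta_1$. This holds for every starting state in that set, and future update variables are independent of the past. We can therefore repeat the argument $e^{cN/2}$ times. ∎

## Appendix C: Ignition of a finite network

Assume $\chi<1$ and, at first, $F=0$. Probabilities now refer jointly to the network and the dynamics. As in Ref. [4], activity passes through layers of decreasing weight. Here we must follow both populations and bound them from both sides.

The *mass* of a set of neurons of population $a$ is $\sum d_v/N_a$. Put $(x_t,y_t)=\rho(X(t))$ and $M_t=\max(x_t,y_t)$. Define the targets
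$$\hat x_{t+1}=x_t^\Omega M_t^{\beta_e-\Omega},\qquad \hat y_{t+1}=x_t^\Omega M_t^{\beta-\Omega}.$$
Set $s=D/z$, so that $z=\beta+\Omega s$, and $\eta=(1-z)/7$.

### 1. Seeds and regular steps

Start with $\Omega$ excitatory neurons of weight $\asymp N^{1/2}$. They exist because $\lambda_e>1/2$. If $D>0$, add $\lfloor L\Omega\rfloor+1$ inhibitory neurons of weight $\asymp N^{1-1/(2+2s)}$. This exponent is below $\lambda_i$, because $\beta(1+2s)\le z<1$. In all cases $x_0\asymp M_0^{1+s}\asymp N^{-1/2}$.

At time $t$, call $v$ *heavy* if $d_v>N^\eta/M_t$, and *central* if $1\le d_vM_t\le2$. Let $U_a(t+1)$ consist of the neurons of population $a$ that are not heavy at time $t$ and are first active at time $t+1$. Let $U_a(0)$ be the seeds.

For constants $c_1,C_1$ chosen below, call the step $t\to t+1$ *regular* if the following hold.

- **(R1)** $U_e(t+1)$ has mass at most $C_1\hat x_{t+1}$, and its central neurons have mass at least $c_1\hat x_{t+1}$. Excitatory neurons outside $U_e(t+1)$ that have been active by time $t+1$ have mass at most $c_1\hat x_{t+1}$.
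- **(R2)** If $\beta_i\le\beta_e$, the same holds for inhibitory neurons with $\hat y_{t+1}$. If $\beta_i>\beta_e$, all inhibitory neurons active so far have mass at most $c_1\hat x_{t+1}$, so that $M_{t+1}=x_{t+1}$.
- **(R3)** If $D>0$, at most $C_1NM_t\hat x_{t+1}$ excitatory neurons have been active so far.

A regular step has $x_{t+1}\asymp\hat x_{t+1}$ and $M_{t+1}\asymp\hat y_{t+1}$. Up to bounded errors, it multiplies the vector $(\log(1/M_t),\log(M_t/x_t))$ by
$$\begin{pmatrix}\beta&\Omega\\ D&0\end{pmatrix}.$$
The eigenvalues $z$ and $\beta-z$ have modulus below one, so the accumulated error is bounded. The vector $(1,s)$ is an eigenvector for $z$. As long as all steps are regular,
$$M_t\asymp M_0^{z^t},\qquad x_t\asymp M_t^{1+s},\qquad NM_t\hat x_{t+1}\ge N^{3\eta}.\tag{C1}$$

Let $t_*$ be the last time with $M_0^{z^t}\le\delta$, where the constant $\delta$ is chosen after $c_1$ and $C_1$. Then $t_*=\log\log N/|\log z|+O(1)$. If $\delta$ is small, both targets and $NM_t\hat x_{t+1}$ grow by an arbitrarily large factor at each step before $t_*$.

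We show that each step before $t_*$ is regular with conditional probability $1-O(N^{-\eta})$, given regularity of the earlier steps. Then whp $x_{t_*}\ge c$, which proves Theorem 3(b).

### 2. Estimates for independent connections

Fix a regular history up to time $t<t_*$. For $t\ge1$, Eq. (C1) implies that
$$\text{each member of }U_a(t)\text{ has mass }O(N^{-2\eta}x_t).\tag{C2}$$
For a neuron $v$ that has not yet been active, let $\pi_v(t)$ be the expected response $\theta_a$ when its connections are drawn from Eq. (1), independently of the history.

*Non-heavy neurons.* The bound (B2) holds for $\pi_v(t)$ with $d=d_v$, with a constant independent of $c_1$ and $C_1$. If $M_t=x_t$, this follows from the first two bounds in Eq. (B1). Otherwise, for $t\ge1$, the set $U_i(t)$ carries at least half of $y_t$. By Eq. (C2), its connection probabilities to $v$ are $o(1)$, so $\bar m\ge cd_vy_t$.

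For $t=0$ and $D>0$, firing requires input from every excitatory seed and no input from some inhibitory seed. Thus
$$\pi_v(0)\le C(d_vx_0)^\Omega e^{-cd_vy_0},\tag{C3}$$
which again gives Eq. (B2).

*Heavy neurons.* If $D=0$, their entire mass is $O(N^{-\eta\beta}M_t^\beta)=o(\hat x_{t+1})$. If $D>0$, then $\pi_v(t)\le\exp(-cN^\eta)$. At $t=0$ this follows from Eq. (C3). At later times, (R1)–(R3) give
$$\bar n\le Cx_t\min(d_v,NM_{t-1}),\qquad \bar m\ge cy_t\min(d_v,NM_{t-1})\ge cN^\eta .$$
For small $\delta$, the ratio $y_t/x_t$ is large enough to apply the third bound in Eq. (B1).

*Central neurons.* Let $\mathcal A_v$ be the event that $v$ has exactly $\Omega$ inputs from $U_e(t)$ and none from any other neuron active so far. Then
$$\mathbb P(\mathcal A_v)\ge c(x_t/M_t)^\Omega,\tag{C4}$$
with $c$ independent of $c_1$ and $C_1$. At $t=0$ this is immediate. For $t\ge1$, the neurons active so far have total mass at most $4M_t$. The set $U_e(t)$ has mass at least $x_t/2$, and by Eq. (C2) each member carries a vanishing share of it. Summing over its $\Omega$-element subsets gives Eq. (C4).

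### 3. Conditioning on the history

The likelihood of a given history is a product over neurons. The factor of $v$ depends only on the connections into $v$. Conditional on the history, these sets of connections therefore remain independent, and so do the next states of the neurons.

For a neuron that has never been active, the likelihood factor is at most one. It equals one on $\mathcal A_v$, because $U_e(t)$ was silent before time $t$. So conditioning cannot reduce $\mathbb P(\mathcal A_v)$.

The prior mean of the likelihood factor is at least $1-h_v$, where $h_v=\sum_{k<t}\pi_v(k)$. If $h_v\le1/2$, the conditional probability of activation is thus at most $2\pi_v(t)$.

By Markov's inequality and the estimates above, neurons with $h_v>1/2$ have mass at most a constant times the sum of the earlier targets. The same holds for neurons that have already been active. For small $\delta$, these masses are an arbitrarily small fraction of the new target. When $D>0$, the same comparison holds for the number of such excitatory neurons and $NM_t\hat x_{t+1}$.

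Now sum Eqs. (B2) and (C4) over the weights, as in Eq. (B3). The central neurons of population $e$ have mass $\asymp M_t^{\beta_e}\ge\hat x_{t+1}$, so most of them are still available. We obtain the following conditional expectations.

- The mass of $U_e(t+1)$ is at most $C\hat x_{t+1}$, and its central mass is at least $c\hat x_{t+1}$.
- The size of $U_e(t+1)$, for $D>0$, is at most $CNM_t\hat x_{t+1}$. Here we use $\gamma_e-1<\Omega$.
- If $\beta_i\le\beta_e$, the same mass bounds hold for $U_i(t+1)$ with $\hat y_{t+1}$.
- If $\beta_i>\beta_e$, the inhibitory neurons with $h_v\le1/2$ contribute mass at most $Cx_t^b$ for some $b>\beta_e$. This is an arbitrarily small fraction of $\hat x_{t+1}$.

These constants $c,C$ do not depend on $c_1,C_1$. Choose $c_1=c/2$ and $C_1=3C$, and then $\delta$.

By Eq. (C1), each non-heavy neuron has mass $O(N^{-2\eta}\hat x_{t+1})$. Conditional independence and Chebyshev's inequality now give (R1)–(R3) with probability $1-O(N^{-\eta})$. There are $O(\log\log N)$ steps, so Theorem 3(b) follows. ∎

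### 4. Proof of Theorem 2

(a) Here $D=0$ and $z=\gamma-2$. After the first step, neurons are independently active with probabilities $r_aF$. Use them as seeds.

Fix $\lambda'\in(\lambda,1)$. Whp no seed has weight above $(NF)^{\lambda'}$, and Chebyshev's inequality gives $x_0\asymp y_0\asymp F$. Also $NM_0\hat x_1\asymp N^{1-\sigma/\lambda}$. With a sufficiently small $\eta>0$, Eqs. (C1) and (C2) therefore hold already at $t=0$. The estimates given above for $t\ge1$ apply to the first step as well.

Reveal in advance all noise events of the next $O(\log\log N)$ steps. They are independent of the network. Whp the affected neurons have mass at most $F\log N=o(\hat x_1)$. Exclude these neurons from the sets $U_a(t)$ with $t\ge1$, and count them among the remaining neurons in (R1) and (R2). Every other neuron follows the noiseless rule, with update probability $r_a(1-F)/(1-r_aF)=r_a+o(1)$. The preceding induction applies unchanged.

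(b) Until some neuron has $\Omega$ active excitatory inputs, the active neurons are exactly those whose last update was a noise event. At each time, these events are independent across neurons and independent of the network, and each has probability at most $F$. The probability that they supply $\Omega$ inputs to some neuron at a given time is at most
$$\sum_v(Cd_vF)^\Omega\le C(FN^\lambda)^\Omega,$$
since $\lambda\Omega>1$. A union bound over $T_N$ steps completes the proof. ∎
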